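# The Price of Causality in Event-Driven Feedback Control for Multi-Antenna Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each beamformer update has a price $\alpha$, net throughput falls short of ideal throughput by a *gap*, the sum of the beamforming loss and the feedback cost. This paper determines how much perfect knowledge of the future channel can reduce the gap. Controllers may feed back any beam, and rates are in nats. Consider stationary Markov channels with $L$ i.i.d. Rayleigh coefficients on which a clairvoyant controller has gap at most $c\le1$. The worst-case gap of the best causal controller is proved to be
$$(1+o(1))\,c\,\frac{M}{\ln M},\qquad M=\max\{\min(\alpha,\ln L),\ \ln(1+1/c)\},$$
as $M\to\infty$ with the price and the transmit SNR bounded away from zero. An explicit randomized controller with one tuning parameter attains this bound. It uses no channel model, and its guarantee holds for every channel sequence fixed in advance. The optimal competitive ratio over a finite horizon obeys the same law. Finally, for even $L$ and sufficiently large price and SNR, a Markov Rayleigh channel is constructed on which causal on/off feedback of the current channel direction earns almost no feedback gain, whereas the proposed controller earns almost all of it.

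## I. Introduction

A multi-antenna transmitter relies on its receiver to keep the beam aligned with the channel, and every report uses resources that could carry data. Huang, Lau and Kim [1] charge a fixed price per report and maximize net throughput. Their controller decides in each slot whether to send the current channel direction. For a Markov Rayleigh model with a stochastic dominance property, they prove that a threshold rule is optimal.

That controller is causal, needs the channel statistics, and can send only the current direction. This paper quantifies the three restrictions. We find the largest factor by which foresight can reduce the gap to ideal throughput, including its leading constant. We show that a channel model does not improve this worst-case factor. We also show that sending only the current direction can forfeit the entire benefit of feedback.

### A. Prior Works

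Feedback over correlated channels is usually designed for a given stochastic model. Examples include variable-rate feedback control [2], feedback compression [3] and optimized feedback intervals [4]. The same is true of optimal event-triggered sampling [5]. These works give no guarantee on individual channel sequences.

Such guarantees are the subject of competitive analysis. With a finite codebook, priced feedback is a task system on a uniform metric, whose randomized competitive ratio for general losses is logarithmic in the number of states [6]. A codebook of fixed accuracy has a size exponential in $L$, so this result gives a guarantee that is at best linear in $L$. Online tracking under a hard error tolerance has ratios polynomial in the dimension [7]. The dependence obtained here is $\ln L/\ln\ln L$.

The closest results concern online facility location. Meyerson [8] opens a facility with probability proportional to the current loss, and Fotakis [9] proves that the optimal ratio for $n$ requests is $\Theta(\ln n/\ln\ln n)$. We borrow the sampling rule of [8], and one of our two lower bounds adapts the nested requests of [9]. Their upper bounds do not apply here for two reasons. Facilities stay open, whereas a new beam replaces the old one. Moreover, the beamforming loss is far from a metric: two orthogonal channels can both lose less than $\ln2$ under a common beam.

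Three further tools are taken from elsewhere. Updating when the accumulated loss reaches a threshold is the rent-or-buy rule [10]. Gaussian randomization of beams is used in multicasting [11], [12]. Dictionaries of nearly orthogonal samples are used in kernel filtering [13]. We know of no earlier competitive ratio for priced beamforming feedback.

### B. Contributions and Organization

First, we construct a causal controller and bound its expected cost on every channel sequence (Theorem 1). Quantization with randomly rotated codebooks adds an explicit term per slot (Proposition 1). Second, we prove matching lower bounds, which hold on Markov Rayleigh channels even if the controller knows the statistics (Theorem 2). Third, we give a channel that separates on/off control from general causal control by almost the whole feedback gain (Theorem 3).

Sections II and III give the model and the problem. Sections IV and V treat the controller with perfect and finite-rate feedback. Section VI contains the lower bounds, and Section VII concludes. Proofs are in the Appendix.

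**Notation:** The superscript $\dagger$ denotes conjugate transposition. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $H_n=\sum_{j=1}^n1/j$, and $\gamma$ is Euler's constant. Constants in $O(\cdot)$ are absolute.

## II. System Model

The transmitter has $L\ge2$ antennas, the receiver has one, and the transmit signal-to-noise ratio (SNR) is $P$. The channel in slot $t$ is $\mathbf h_t=\sqrt{g_t}\,\mathbf s_t$ with $\|\mathbf s_t\|=1$. For a unit beam $\mathbf f$, define
$$z_t(\mathbf f)=|\mathbf f^\dagger\mathbf s_t|^2,\qquad w_t=\frac{Pg_t}{1+Pg_t},\qquad \mathbf X_t=\mathbf s_t\mathbf s_t^\dagger .$$
The rate lost relative to the ideal beam is
$$\ell_t(\mathbf f)=\ln\frac{1+Pg_t}{1+Pg_tz_t(\mathbf f)}=G_t\Big(\ln\frac1{z_t(\mathbf f)}\Big),\qquad G_t(x):=-\ln(1-w_t+w_te^{-x}).$$
The function $G_t$ is nondecreasing and concave with $G_t(0)=0$, and hence subadditive. Furthermore,
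$$G_t(x)\le w_tx,\qquad \ell_t(\mathbf f)\ge w_t(1-z_t(\mathbf f))=\tfrac12w_t\|\mathbf X_t-\mathbf f\mathbf f^\dagger\|^2. \tag{1}$$

A *schedule* consists of beams $\mathbf f_t$ and feedback decisions $\mu_t\in\{0,1\}$, where $\mu_1=1$ and $\mathbf f_t=\mathbf f_{t-1}$ whenever $\mu_t=0$. Its cost over $T$ slots is
$$C_T=\sum_{t=1}^T\big[\ell_t(\mathbf f_t)+\alpha\mu_t\big].$$
Net throughput equals $T^{-1}\sum_t\ln(1+Pg_t)-C_T/T$. Minimizing the cost is therefore the objective of [1].

A *causal* controller selects $(\mu_t,\mathbf f_t)$ from $\mathbf h_1,\dots,\mathbf h_t$ and private randomness independent of the channel. An *on/off* controller is a causal controller with $\mathbf f_t=\mathbf s_t$ whenever $\mu_t=1$. This class contains the perfect-feedback policies of [1]. A *clairvoyant* controller knows the whole channel sequence.

Where stated, the channel satisfies the following condition, which combines Assumptions 1 and 2 of [1]. The stochastic dominance assumption of [1] is not imposed.

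**Assumption 1.** The sequence $\{\mathbf h_t\}$ is a stationary Markov chain with $\mathbf h_t\sim\mathcal{CN}(\mathbf 0,\mathbf I)$.

## III. Problem Formulation

Let $\mathrm{OPT}_T\ge\alpha$ be the least cost of any schedule on a given sequence. The optimal competitive ratio is
$$R^\star(T)=\inf_{\text{causal}}\ \sup_{\mathbf h_1,\dots,\mathbf h_T}\frac{\mathbb E[C_T]}{\mathrm{OPT}_T},$$
where the expectation is over the controller's randomness.

On a random channel, the *gap* of a controller is $D=\limsup_T\mathbb E[C_T]/T$. The clairvoyant gap is $D_{\rm cl}=\limsup_T\mathbb E[\mathrm{OPT}_T]/T$. Let $D_{\rm ca}$ be the infimum of $D$ over causal controllers, which may be designed for that channel. The price of causality is described by
$$\Gamma(c)=\sup\{D_{\rm ca}:\ \text{the channel satisfies Assumption 1 and }D_{\rm cl}\le c\}.$$
The problem is to determine $R^\star$ and $\Gamma$. The number of antennas will enter only through
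$$m:=\min(\alpha,\ln L).$$

## IV. Feedback Control Policy: Perfect Feedback Channel

The controller sends a central direction plus a small random perturbation. A *tracker* selects the center and the power of the perturbation, and a *dictionary* selects its covariance. Fix a parameter $q\ge21$, and put $\lambda=\ln q$ and $k=\lceil2q\lambda\rceil$.

### A. The Controller

**Tracker.** Time is divided into phases, the first starting in slot 1. In a phase starting in slot $r$, define
$$W_t=\alpha+\sum_{i=r}^tw_i,\qquad \mathbf A_t=\frac1{W_t}\sum_{i=r}^tw_i\mathbf X_i,\qquad V_t=\alpha\|\mathbf A_t\|^2+\sum_{i=r}^tw_i\|\mathbf X_i-\mathbf A_t\|^2 .$$
The tracker stores a *snapshot* $(\mathbf A_\tau,W_\tau)$, beginning with $\tau=r$. In slot $t>r$ it takes a new snapshot, setting $\tau=t$, if
$$W_t>qW_\tau\qquad\text{or}\qquad\sum_{i=\tau+1}^tw_i\|\mathbf X_i-\mathbf A_\tau\|^2>\frac{\alpha}{\lambda^2}. \tag{2}$$
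After this step, let $\mathbf v_t$ be a principal unit eigenvector of $\mathbf A_\tau$, chosen once per snapshot. Set
$$\delta_t=\frac{\alpha}{q^2W_\tau},\qquad e_t=w_t\|\mathbf X_t-\mathbf A_\tau\|^2,\qquad \theta_t=-\ln\max\{z_t(\mathbf v_t),\delta_t\}.$$
The tracker then tests whether
$$V_t\le3\alpha\lambda\qquad\text{and}\qquad\sum_{i=r}^tG_i(\theta_i)\le\alpha\lambda+16\lambda\sum_{i=r}^te_i. \tag{3}$$
If either test fails, the computations for slot $t$ are discarded and a new phase starts in slot $t$. Appendix B shows that the first slot of a phase always passes.

**Dictionary.** The dictionary is a list $\mathcal D$, initially empty, together with a spare unit vector $\mathbf d_0$, initially arbitrary. If $\mathcal D$ holds $k$ vectors at the start of a slot, it is emptied. Slot $t$ is *new* if $|\mathbf d^\dagger\mathbf s_t|<1/k$ for all $\mathbf d\in\mathcal D$. Define
$$b_t=\begin{cases}\min\{\alpha,G_t(\ln L)\},&\text{if slot $t$ is new},\\0,&\text{otherwise.}\end{cases}$$
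With probability $b_t/(\alpha\lambda)$, the vector $\mathbf s_t$ is appended to $\mathcal D$. If $b_t=\alpha$, the spare is reset to $\mathbf d_0=\mathbf s_t$.

**Feedback.** Feedback occurs whenever a snapshot is taken, a vector is appended, or the spare is reset. The receiver draws a fresh $\mathbf u\sim\mathcal{CN}(\mathbf0,\boldsymbol\Sigma)$ and sends $\mathbf f_t$, where
$$\boldsymbol\Sigma=\frac1{k+2}\Big(\frac{\mathbf I}{L}+\mathbf d_0\mathbf d_0^\dagger+\sum_{\mathbf d\in\mathcal D}\mathbf d\mathbf d^\dagger\Big),\qquad \mathbf f_t=\frac{\mathbf v_t+\sqrt{\delta_t}\,\mathbf u}{\|\mathbf v_t+\sqrt{\delta_t}\,\mathbf u\|}.$$
Neither the tracker nor the dictionary depends on the draws $\mathbf u$. The transmitter simply holds the last beam it received.

### B. Cost on Arbitrary Channel Sequences

Fix a channel sequence. Let $n$ be the number of snapshots in $T$ slots, and put $a_t=w_t\delta_t+G_t(\theta_t)$. The cost splits between the two components.

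**Lemma 1.** The controller satisfies
$$\mathbb E[C_T]\le\alpha n+4\sum_ta_t+\Big(1+\frac1\lambda\Big)\mathbb E\sum_tb_t .$$

*Proof:* See Appendix A.

Fix an optimal schedule $\{\mathbf f_t^\star\}$ with $N$ feedback instants and total loss $\Lambda$, so that $\mathrm{OPT}_T=\alpha N+\Lambda$. Put $y=\ln(1+T/\mathrm{OPT}_T)$.

**Lemma 2.** The tracker satisfies
$$\alpha n+4\sum_ta_t\le\Big(1+\frac{68}\lambda\Big)\frac y\lambda\Big(\alpha N+\frac{2\Lambda}{\lambda}\Big)+O(q\lambda^3)\,\mathrm{OPT}_T .$$

*Proof:* See Appendix B.

**Lemma 3.** The dictionary satisfies
$$\mathbb E\sum_tb_t\le\Big(1-\frac1\lambda\Big)^{-2}\frac m\lambda\,\Lambda+O(q\lambda^2)\,\mathrm{OPT}_T .$$

*Proof:* See Appendix C.

Substituting Lemmas 2 and 3 into Lemma 1 proves the main result of this section.

**Theorem 1.** There is an absolute constant $K$ such that, for all $L$, $P$, $\alpha$, $T$, all $q\ge21$ and every fixed channel sequence,
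$$\mathbb E[C_T]\le\left[\Big(1+\frac K{\ln q}\Big)\frac{\max\{m,\ \ln(1+T/\mathrm{OPT}_T)\}}{\ln q}+Kq\ln^3q\right]\mathrm{OPT}_T .$$

**Corollary 1.** Let $M=\max\{m,\ln(1+1/c)\}$. On every random channel with $D_{\rm cl}\le c$, the controller has gap
$$D\le\left[\Big(1+\frac K{\ln q}\Big)\frac{M+1}{\ln q}+Kq\ln^3q\right]c .$$

*Proof:* See Appendix D.

We add three remarks.

1) To leading order, the tracker is charged to the clairvoyant's feedback cost and the dictionary to its beamforming loss. For this reason the bound contains a maximum and not a sum.

2) Since $m\le\alpha$, the guarantee at a fixed price is uniform in both the number of antennas and the SNR.

3) Randomization is necessary. Against a deterministic controller, take $g_t=1$ and choose $\mathbf s_t$ orthogonal to $\mathbf f_{t-1}$ within a fixed two-dimensional subspace. Every slot costs at least $\min\{\alpha,\ln(1+P)\}$. A uniformly random beam in that subspace loses at most one nat per slot on average, so $\mathrm{OPT}_T\le\alpha+T$. For fixed $L$ and $T=\lceil\alpha\rceil$, the ratio diverges as $\alpha,P\to\infty$, while the factor in Theorem 1 stays bounded.

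## V. Feedback Control Policy: Finite-Rate Feedback Channel

Let $\mathcal F$ be a finite codebook of unit vectors. As in [1], let $\epsilon=\max_{\mathbf x\in\mathcal F}|\mathbf x^\dagger\mathbf s|^2$ for an isotropic unit vector $\mathbf s$. At each feedback instant, both terminals use shared randomness to rotate $\mathcal F$ by a fresh Haar unitary matrix. The receiver sends the index of the codeword nearest to $\mathbf f_t$.

**Proposition 1.** With this quantizer, Theorem 1 holds with the additional term $T\,\mathbb E[\ln(1/\epsilon)]$.

*Proof:* See Appendix E.

The quantity $\mathbb E[\ln(1/\epsilon)]$ appears in [1] as a charge per feedback instant. Here it is charged per slot, because a quantization error persists while the beam is held.

## VI. Limits of Feedback Control

### A. Causal Controllers

Fix $\varepsilon_0>0$ and assume $\alpha,P\ge\varepsilon_0$. In this subsection, $o(1)$ tends to zero as $M\to\infty$, uniformly in the other parameters. The lower bounds use random blocks of slots, called *frames*.

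**Lemma 4.** Let $M$ be sufficiently large. Suppose that either (a) $M=m$ and $T_0=\alpha$, or (b) $T_0=\alpha(e^M-1)$. There is a number $C\ge\alpha$ such that, for every integer $T\ge T_0$, some random frame of $T$ slots has the following properties.

1) Every realization has a schedule of cost at most $C$.
2) Every causal controller has expected cost at least $(1-o(1))\,CM/\ln M$. This holds even if it knows the frame distribution and may start, free of charge, from a beam independent of the frame.
3) Independent frames can be concatenated into a channel that satisfies Assumption 1, with 1) and 2) holding in every frame.

*Proof:* See Appendix F.

**Theorem 2.** Let $L\ge2$ and $\alpha,P\ge\varepsilon_0$.

1) For $T\ge\alpha$ and $M=\max\{m,\ln(1+T/\alpha)\}$,
$$R^\star(T)=(1+o(1))\frac M{\ln M}.$$

2) For $0<c\le1$ and $M=\max\{m,\ln(1+1/c)\}$,
$$\Gamma(c)=(1+o(1))\,c\,\frac M{\ln M}.$$

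Both are attained by the controller of Section IV with $q=M/\ln^5M$.

*Proof:* See Appendix G.

The theorem has the following consequences.

1) The lower bound allows a controller designed for the channel, while the upper bound uses only $L$, $P$, $\alpha$ and $M$. A channel model therefore gives no first-order advantage in the worst case.

2) Foresight has two distinct uses. In case (a) of Lemma 4, one beam serves many future channels that are nearly orthogonal. In case (b), one beam anticipates the limit of a channel that settles through ever smaller steps. To first order, no other use of foresight does better.

3) Limited prediction does not remove the second effect. When $M$ equals the logarithmic term, the lower bounds remain valid for controllers that see $\Delta$ slots ahead, provided $\ln(1+\Delta/\alpha)=o(M)$. This is shown in Appendix F.

### B. On/Off Controllers

Under Assumption 1, a fixed beam has gap at most $\mathbb E[\ln(1/z_t(\mathbf f))]=H_{L-1}$, with equality in the limit $P\to\infty$. Thus $H_{L-1}$ is the entire feedback gain at high SNR.

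**Theorem 3.** Let $L$ be even and $\varepsilon>0$. For all sufficiently large $\alpha$ and $P$, there is a channel satisfying Assumption 1 on which

1) every on/off controller has gap at least $H_{L-1}-\varepsilon$;
2) the controller of Section IV with $q=21$ has gap at most $\varepsilon$.

*Proof:* See Appendix H.

The channel makes brief periodic visits to an orthogonal direction. An exactly aligned beam has a null there, and a slightly misaligned beam does not. The theorem does not contradict [1], where optimality is asserted within the on/off class. It shows that Markovity and Rayleigh fading alone do not justify restricting attention to that class.

## VII. Conclusion

For priced beamforming feedback, the worst-case factor between the causal and clairvoyant gaps is asymptotically $M/\ln M$. A randomized controller attains it without a channel model. On some Markov Rayleigh channels, the same controller improves on every on/off policy by almost the whole feedback gain.

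The lower-bound channels are constructions and are not proposed as propagation models. The constants in Theorem 1 have not been optimized, and convergence in Theorem 2 is slow. Good constants for small arrays, and the exact ratio for a general prediction horizon, remain open.

## Appendix

### A. Proof of Lemma 1

Condition on the dictionary's coin flips. The beam in force in slot $t$ was drawn with the current $\mathbf v_t$ and $\delta_t$. Its covariance $\boldsymbol\Sigma$ has trace at most one, and includes the current spare and every vector currently in $\mathcal D$.

By concavity, $\mathbb E\ln\|\mathbf v_t+\sqrt{\delta_t}\mathbf u\|^2\le\ln(1+\delta_t)\le\delta_t$. For complex $\xi,\zeta$ and a uniform phase $\phi$, Jensen's formula states that
$$\mathbb E\ln|\xi+e^{\mathrm i\phi}\zeta|^2=\ln\max\{|\xi|^2,|\zeta|^2\}. \tag{4}$$
The variable $\mathbf s_t^\dagger\mathbf u$ is circular Gaussian, with $\mathbb E\ln|\mathbf s_t^\dagger\mathbf u|^2=\ln(\mathbf s_t^\dagger\boldsymbol\Sigma\mathbf s_t)-\gamma$. Hence
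$$\mathbb E\ln\frac1{z_t(\mathbf f_t)}\le\delta_t+\min\Big\{\ln\frac1{z_t(\mathbf v_t)},\ \gamma+\ln\frac1{\delta_t\,\mathbf s_t^\dagger\boldsymbol\Sigma\mathbf s_t}\Big\}. \tag{5}$$
By concavity again, $\mathbb E\,\ell_t(\mathbf f_t)$ is at most $G_t$ of the right side of (5). If $z_t(\mathbf v_t)\ge\delta_t$, this is at most $G_t(\delta_t+\theta_t)\le a_t$.

Otherwise $\theta_t=\ln(1/\delta_t)\ge2\lambda$. Since $k+2\le q^2/2$ for $q\ge21$,
$$\gamma+\ln\big(k^2(k+2)\big)\le6\lambda\le3\theta_t .$$
There are two cases.

- If slot $t$ is not new, or if $b_t=\alpha$, then $\mathbf s_t^\dagger\boldsymbol\Sigma\mathbf s_t\ge1/(k^2(k+2))$. The expected loss is at most $G_t(\delta_t+4\theta_t)\le4a_t$.
- If slot $t$ is new and $b_t<\alpha$, use $\mathbf s_t^\dagger\boldsymbol\Sigma\mathbf s_t\ge1/((k+2)L)$. The expected loss is at most $4a_t+G_t(\ln L)=4a_t+b_t$.

In every case, the expected loss plus the price of a spare reset is at most $4a_t+b_t$. Snapshots cost $\alpha n$. Averaged over the coin flips, appended vectors cost $\lambda^{-1}\mathbb E\sum_tb_t$. ∎

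### B. Proof of Lemma 2

Within a phase starting at $r$, every matrix $\mathbf B$ satisfies the variance identity
$$\alpha\|\mathbf B\|^2+\sum_{i=r}^tw_i\|\mathbf X_i-\mathbf B\|^2=V_t+W_t\|\mathbf B-\mathbf A_t\|^2. \tag{6}$$
Thus $V_t$ is the minimum of the left side over $\mathbf B$. With $V_{r-1}=0$, it follows that
$$V_t-V_{t-1}\ge w_t\|\mathbf X_t-\mathbf A_t\|^2\ge0. \tag{7}$$
The matrix $\mathbf v_t\mathbf v_t^\dagger$ is a nearest rank-one projector to the snapshot $\mathbf A_\tau$. By the triangle inequality, every unit vector $\mathbf x$ therefore satisfies
$$1-|\mathbf x^\dagger\mathbf v_t|^2=\tfrac12\|\mathbf x\mathbf x^\dagger-\mathbf v_t\mathbf v_t^\dagger\|^2\le2\|\mathbf x\mathbf x^\dagger-\mathbf A_\tau\|^2. \tag{8}$$

*Step 1: If a fixed beam $\mathbf f$ has loss at most $\alpha\lambda$ on $[r,t]$, then (3) holds in slot $t$.*

Take $\mathbf B=\mathbf f\mathbf f^\dagger$ in (6). By (1), the left side is at most $\alpha+2\alpha\lambda\le3\alpha\lambda$ at every time up to $t$. This gives the first test.

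Let $i\in[r,t]$ have snapshot $\tau$, and put $d^2=1-|\mathbf f^\dagger\mathbf v_i|^2$. By (6) and (8), $d^2\le6\alpha\lambda/W_\tau=6\lambda q^2\delta_i$. Since $|\mathbf f^\dagger\mathbf s_i|\le|\mathbf v_i^\dagger\mathbf s_i|+d$,
$$z_i(\mathbf f)\le2z_i(\mathbf v_i)+12\lambda q^2\delta_i\le q^4e^{-\theta_i}.$$
Hence $G_i(\theta_i)\le\ell_i(\mathbf f)+4\lambda w_i$. If $z_i(\mathbf v_i)<1/2$, the last term is at most $8\lambda w_i(1-z_i(\mathbf v_i))$. If $z_i(\mathbf v_i)\ge1/2$, then (1) directly gives $G_i(\theta_i)\le2w_i(1-z_i(\mathbf v_i))$.

By (8), $w_i(1-z_i(\mathbf v_i))\le2e_i$. In both cases, $G_i(\theta_i)\le\ell_i(\mathbf f)+16\lambda e_i$, and summing gives the second test. Taking $\mathbf f=\mathbf s_r$ shows that the first slot of a phase passes.

*Step 2: Number of phases.*

Let the phases start at $r_1<\dots<r_J$. By Step 1, no fixed beam has loss at most $\alpha\lambda$ on $[r_j,r_{j+1}]$. So the optimal schedule either feeds back in $(r_j,r_{j+1}]$ or loses more than $\alpha\lambda$ on $[r_j,r_{j+1}]$. The first alternative occurs at most $N-1$ times, and each slot lies in at most two of the closed intervals. Therefore
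$$x:=\alpha J\le\alpha N+2\Lambda/\lambda\le\mathrm{OPT}_T. \tag{9}$$

*Step 3: Snapshots in one phase.*

Let phase $j$ have $T_j$ slots and $n_j$ snapshots. The first condition in (2) holds at most $\lambda^{-1}\ln(1+T_j/\alpha)$ times. For any other renewal, from $\tau$ to $\tau'$, we have $W_{\tau'}\le qW_\tau$ and
$$E:=\sum_{i=\tau+1}^{\tau'}w_i\|\mathbf X_i-\mathbf A_\tau\|^2>\alpha/\lambda^2 .$$
Identity (6) gives $V_\tau+E=V_{\tau'}+W_{\tau'}\|\mathbf A_{\tau'}-\mathbf A_\tau\|^2$. By the Cauchy–Schwarz inequality,
$$W_{\tau'}^2\|\mathbf A_{\tau'}-\mathbf A_\tau\|^2=\Big\|\sum_{i=\tau+1}^{\tau'}w_i(\mathbf X_i-\mathbf A_\tau)\Big\|^2\le(W_{\tau'}-W_\tau)E .$$
Thus $V_{\tau'}-V_\tau\ge EW_\tau/W_{\tau'}>\alpha/(q\lambda^2)$. Since $V_t$ is nondecreasing and at most $3\alpha\lambda$ throughout the phase,
$$n_j\le1+3q\lambda^3+\lambda^{-1}\ln(1+T_j/\alpha). \tag{10}$$

*Step 4: Summation.*

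By (7), the terms $e_t$ in the snapshot slots of a phase sum to at most $3\alpha\lambda$. By (2), the other terms sum to at most $n_j\alpha/\lambda^2$. The slots served by snapshot $\tau$ have total weight at most $qW_\tau$, so $\sum w_t\delta_t\le n_j\alpha/q$ over the phase. The second test in (3) now gives
$$\sum_{t\text{ in phase }j}a_t\le17n_j\alpha/\lambda+49\alpha\lambda^2. \tag{11}$$
Finally, by concavity and $x\le\mathrm{OPT}_T$,
$$\alpha\sum_j\ln(1+T_j/\alpha)\le x\ln(1+T/x)\le xy+x\ln(\mathrm{OPT}_T/x)\le xy+\mathrm{OPT}_T .$$
Combining this with (9)–(11) proves the lemma. ∎

### C. Proof of Lemma 3

Call slot $t$ *misaligned* if $z_t(\mathbf f_t^\star)\le1/q$. In such a slot, $\ell_t(\mathbf f_t^\star)\ge G_t(\lambda)$. We first show that
$$b_t\le(1-1/\lambda)^{-1}\max\{1,m/\lambda\}\,G_t(\lambda). \tag{12}$$
If $m=\ln L$, this follows from the concavity of $G_t$. If $m=\alpha$, put $\sigma=\ln(1+Pg_t)$. Then
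$$b_t\le\min\{\alpha,\sigma\}\le\max\{1,m/\lambda\}\min\{\lambda,\sigma\}.$$
As a function of $\sigma$, the quantity
$$G_t(\lambda)=-\ln\big[1-(1-e^{-\lambda})(1-e^{-\sigma})\big]$$
is increasing and concave, vanishes at zero, and exceeds $\lambda-1$ at $\sigma=\lambda$. It is therefore at least $(1-1/\lambda)\min\{\lambda,\sigma\}$, which proves (12).

Divide the appended vectors into consecutive rounds of $k$. A round is *regular* if it is complete and $\mathbf f_t^\star$ is constant from its first slot to its last. At most $N$ rounds are not regular.

Distinct vectors in a round have inner products of modulus below $1/k$. Their Gram matrix thus has largest eigenvalue at most 2, so $\sum_{\mathbf d}|\mathbf d^\dagger\mathbf f|^2\le2$ for every unit $\mathbf f$. In a regular round, all but at most $2q\le k/\lambda$ vectors therefore come from misaligned slots.

If $Y$ vectors are appended in total, and $Y'$ of them in misaligned slots, then $(1-1/\lambda)Y\le Y'+kN$. The misaligned slots do not depend on the coin flips. Taking expectations and multiplying by $\alpha\lambda$ gives
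$$\Big(1-\frac1\lambda\Big)\mathbb E\sum_tb_t\le\sum_{t\text{ misaligned}}\mathbb E[b_t]+k\lambda\alpha N .$$
Apply (12), together with $\max\{1,m/\lambda\}\le1+m/\lambda$ and $k\lambda=O(q\lambda^2)$. ∎

### D. Proof of Corollary 1

Put $x=\mathrm{OPT}_T/T$. If $x\ge c$, then $\ln(1+1/x)\le M$. If $x<c$, then
$$x\ln(1+1/x)\le x\ln(1+1/c)+x\ln(c/x)\le xM+c .$$
In both cases, $x\max\{m,\ln(1+1/x)\}\le xM+c$. Apply Theorem 1 to each channel realization, take expectations and let $T\to\infty$. ∎

### E. Proof of Proposition 1

The feedback instants are unchanged. Condition on the unquantized beam $\mathbf f$. Up to a phase, the selected codeword is $\hat{\mathbf f}=\sqrt\epsilon\,\mathbf f+\sqrt{1-\epsilon}\,\mathbf x$, where $\mathbf x$ is an isotropic unit vector orthogonal to $\mathbf f$ and independent of $\epsilon$. By (4), in every slot in which this beam is held,
$$\mathbb E\ln\frac1{z_t(\hat{\mathbf f})}\le\ln\frac1{z_t(\mathbf f)}+\mathbb E\ln\frac1\epsilon .$$
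Concavity, subadditivity and (1) give $\mathbb E\,\ell_t(\hat{\mathbf f})\le\ell_t(\mathbf f)+\mathbb E\ln(1/\epsilon)$. ∎

### F. Proof of Lemma 4

Directions are regarded as complex lines, with the chordal metric $(1-|\mathbf x^\dagger\mathbf x'|^2)^{1/2}$. A ball of radius $\rho\le1$ has uniform measure $\rho^{2(L-1)}$.

A frame has one power $g\sim\mathrm{Gamma}(L,1)$, independent of its directions. It consists of $S$ stages, and the direction is constant within a stage. The last stage is extended to fill the $T$ slots. In each stage, a controller either pays $\alpha$ or holds the beam that was in force before the stage began.

*Case (a).* Let $S=\lfloor m\rfloor$ and $B=\lfloor\alpha/m\rfloor\ge1$. Then $SB\le\alpha\le2Bm$. Each stage has $B$ slots and an independent uniform direction.

A uniformly random beam in the span of the $S$ directions has $\mathbb E\ln(1/z)\le H_{S-1}\le1+\ln S$ for each of them. Some beam therefore loses at most $SB(1+\ln S)$ in the first $SB$ slots. One more feedback serves the extension without loss. We may take
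$$C=2\alpha+SB(1+\ln S)=(1+o(1))\,Bm\ln m .$$

A beam chosen before a stage has $\mathbb E[z]=1/L$, so $z\le m/L$ with probability at least $1-1/m$. Since $L\ge e^m$ and $P\ge\varepsilon_0$, Chebyshev's inequality gives $Pg\ge L/m$ with probability $1-o(1)$. On these events,
$$e^{-\ell}\le z+\frac1{Pg}\le\frac{2m}{L}.$$
The stage then costs at least $\min\{\alpha,B(m-\ln2m)\}=B(m-\ln2m)$. The expected frame cost is at least $(1-o(1))Bm^2$, as required.

*Case (b).* Put $\nu=\ln M$, $Q=M\nu^2$ and
$$S=\Big\lfloor\frac{M-1}{\ln Q}\Big\rfloor=(1+o(1))\frac M{\ln M}.$$
Stage $j$ has $B_j=\lceil\alpha\nu^2Q^{j-1}\rceil$ slots. Its direction is uniform in the ball of radius $\rho_j=Q^{-(j-1)/2}$ about the preceding direction. As $\rho_1=1$, the first direction is uniform on the whole space. For large $M$ we have $B_j\le2\alpha\nu^2Q^{j-1}$, and the stages fit because $\sum_jB_j\le\alpha Q^S\le T_0$.

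The clairvoyant sends the last direction in the first slot. Its distance from the direction of stage $j<S$ is at most $\sum_{i>j}\rho_i\le2Q^{-j/2}$. The loss is at most $8Q^{-j}$ per slot, and hence at most $16\alpha/M$ per stage. We may take
$$C=\alpha(1+16S/M)=(1+o(1))\alpha .$$

Condition on the past before stage $j$. By the formula for the measure of a ball, the beam in force has $1-z\ge2\rho_j^2/\nu$ with probability at least $1-2/\nu$. Also, $\Pr(g<x)\le x$ implies that $w_t\ge1/\nu$ with probability $1-o(1)$. On these events, (1) shows that holding the beam for $B_j/2$ slots of the stage costs at least $\alpha$. Each stage therefore has expected cost at least $(1-o(1))\alpha$, which proves 2).

For a controller that sees $\Delta$ slots ahead, shift the first $B_j$ slots of each stage back by $\Delta$. The resulting windows are disjoint, and the beam in force before window $j$ is chosen without seeing direction $j$. If $B_j\ge2\Delta$, the window contains at least $B_j/2$ slots of stage $j$, so the same bound applies. When $\ln(1+\Delta/\alpha)=o(M)$, only $o(S)$ stages have $B_j<2\Delta$. This proves Remark 3 after Theorem 2.

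*Concatenation.* Concatenate independent frames with a uniformly random time offset. The triple formed by the position in the frame, the power and the direction is a stationary Markov chain. At each position, the power is $\mathrm{Gamma}(L,1)$, and the direction is uniform and independent of the power.

Divide the circle into $T$ equal arcs. At position $j$, choose the phase of the first entry of $\mathbf h_t$ independently and uniformly in arc $j$. This phase is marginally uniform and independent of the power and direction, so $\mathbf h_t\sim\mathcal{CN}(\mathbf0,\mathbf I)$. The vector $\mathbf h_t$ determines the triple almost surely, so $\{\mathbf h_t\}$ is Markov. The phases do not affect any loss and reveal only the position, which the bounds above allow the controller to know. ∎

### G. Proof of Theorem 2

For $q=M/\ln^5M$ we have $\ln q=(1-o(1))\ln M$ and $q\ln^3q\le M/\ln^2M$. The upper bounds follow from Theorem 1, using $\mathrm{OPT}_T\ge\alpha$, and from Corollary 1.

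For the lower bounds, use case (a) of Lemma 4 if $M=m$, and case (b) otherwise.

In part 1), $T\ge T_0$. For any causal controller, some realization of a single frame has $\mathbb E[C_T]\ge(1-o(1))CM/\ln M$, while $\mathrm{OPT}_T\le C$.

In part 2), $C/c\ge T_0$ and $T_0\to\infty$. Concatenate frames of length $T=\lceil C/c\rceil$. Then $D_{\rm cl}\le C/T\le c$, and
$$D_{\rm ca}\ge(1-o(1))\frac CT\cdot\frac M{\ln M}=(1-o(1))\,c\,\frac M{\ln M}.\qquad∎$$

### H. Proof of Theorem 3

For even $L$ and a unit vector $\mathbf s=(s_1,\dots,s_L)$, define
$$\mathbf s'=(-\bar s_2,\bar s_1,\dots,-\bar s_L,\bar s_{L-1}).$$
The vector $\mathbf s'$ is orthogonal to $\mathbf s$. On complex lines, this map is an involution that preserves the uniform distribution.

Fix an integer $p\ge2$. A frame consists of $\lceil\alpha\rceil$ periods of $p$ slots. It has one power $g\sim\mathrm{Gamma}(L,1)$ and an independent uniform direction $\mathbf s$. The channel direction is $\mathbf s'$ in the last slot of each period and $\mathbf s$ otherwise. Since either direction determines the other, the concatenation in Appendix F gives a channel satisfying Assumption 1.

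The beam $\sqrt{1-1/p}\,\mathbf s+\sqrt{1/p}\,\mathbf s'$ loses at most
$$(p-1)\ln\frac p{p-1}+\ln p\le1+\ln p$$
per period. Thus $D_{\rm cl}\le c_p:=(2+\ln p)/p$. Corollary 1 with $q=21$ gives
$$D=O\big(c_p\,[1+\ln L+\ln(1+1/c_p)]\big)$$
for all $\alpha$ and $P$. Choose $p$ large enough that this is at most $\varepsilon$. This proves 2).

Now consider an on/off controller. The beam $\mathbf f$ in force just before a frame is independent of that frame. In any period, either feedback occurs, or the beam is constant and equals $\mathbf f$, $\mathbf s$ or $\mathbf s'$ up to a phase. In the last two cases, some slot of the period has $z=0$. The period therefore costs at least
$$\min\Big\{\alpha,\ \ln(1+Pg),\ \sum_{t\text{ in the period}}\ell_t(\mathbf f)\Big\}.$$
By concavity of the minimum, its expected cost per slot is at least
$$\mathbb E\min\Big\{\frac\alpha p,\ \frac{\ln(1+Pg)}p,\ \ln\frac{1+Pg}{1+Pgz}\Big\},$$
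where $z\sim\mathrm{Beta}(1,L-1)$ is independent of $g$. This bound does not depend on the controller. As $\alpha,P\to\infty$ with $p$ fixed, it increases to $\mathbb E\ln(1/z)=H_{L-1}$ by monotone convergence. This proves 1). ∎

## References

[1] K. Huang, V. K. N. Lau, and D. Kim, "Event-driven optimal feedback control for multi-antenna beamforming," arXiv:0909.4983, 2009.

[2] K. Huang, V. K. N. Lau, and D. Kim, "Stochastic control of event-driven feedback in multi-antenna interference channels," arXiv:1012.4072, 2010.

[3] K. Huang, R. W. Heath Jr., and J. G. Andrews, "Limited feedback beamforming over temporally-correlated channels," arXiv:cs/0606022, 2006.

[4] K. Mamat and W. Santipach, "On optimizing feedback interval for temporally correlated MIMO channels with transmit beamforming and finite-rate feedback," arXiv:1703.03499, 2017.

[5] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317, 2019.

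[6] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[7] K. Yi and Q. Zhang, "Multidimensional online tracking," *ACM Trans. Algorithms*, vol. 8, 2012.

[8] A. Meyerson, "Online facility location," in *Proc. IEEE FOCS*, 2001.

[9] D. Fotakis, "On the competitive ratio for online facility location," *Algorithmica*, vol. 50, 2008.

[10] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, 1988.

[11] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[12] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[13] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, vol. 57, 2009.
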